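# MINARES and CAR: A Short Proof of Monotonicity for Positive Definite Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the monotonicity theorem of Montoison, Orban, and Saunders for the iterative solvers MINARES and CAR. The setting is theirs: $Ax=b$ with $A$ symmetric positive definite, $x_0=0$, and exact arithmetic. Until the solution $x^\star$ is reached, $\|x_k\|$ increases strictly, while $\|x^\star-x_k\|$, $\|x^\star-x_k\|_A$ and the residual norm $\|r_k\|$ decrease strictly. The proof uses only the fact that $x_k$ minimizes $\|Ar_k\|$ over the $k$th Krylov subspace. An expansion in the basis of residuals shows that $A^{-1}$ maps the cone generated by the steps $x_{k+1}-x_k$ into itself, and the four properties follow together. The same expansion yields the CAR recurrences, so no result on conjugate direction methods is assumed.

**Key words.** MINARES, CAR, Krylov subspace, positive definite, monotonicity, invariant cone

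**AMS subject classifications.** 15A06, 65F10

## 1. Introduction

Let $A\in\mathbb R^{n\times n}$ be symmetric positive definite (SPD), let $b\ne0$, and let $x^\star$ solve $Ax=b$. The solver MINARES of Montoison, Orban, and Saunders [6] is defined by

$$
x_k=\operatorname*{argmin}_{x\in\mathcal K_k}\|A(b-Ax)\|,\qquad \mathcal K_k=\operatorname{span}\{b,Ab,\dots,A^{k-1}b\},\tag{1.1}
$$

with $x_0=0$. Their conjugate direction method CAR computes the same iterates. Although only $\|Ar_k\|$ is minimized, where $r_k=b-Ax_k$, they prove [6, Theorem 6.4] that in exact arithmetic

$$
\|x_k\|\ \text{ increases, and }\ \|x^\star-x_k\|,\quad \|x^\star-x_k\|_A,\quad \|r_k\|\ \text{ decrease.}\tag{1.2}
$$

Results of this kind begin with Hestenes and Stiefel [3], who studied the error norms of the conjugate gradient method (CG) and of its residual-minimizing variant. Steihaug [7] showed that $\|x_k\|$ increases for CG. Fong and Saunders [1] obtained (1.2) for the conjugate residual method and MINRES, and Liu and Roosta [4] gave monotonicity results for MINRES that hold until nonpositive curvature is detected. Frommer [2] used M-matrix theory to prove monotone convergence of Lanczos approximations to Stieltjes functions of positive definite matrices.

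The only proof of (1.2) for MINARES that we know is the one in [6], which builds on [1] and on Luenberger [5]. It derives the CAR recurrences and then establishes eleven properties of the CAR vectors and coefficients. In particular, the search directions are shown to satisfy $p_i^TA^3p_j\ge0$ by induction on $|i-j|$, and lower powers of $A$ are reached by expansions in a conjugate basis at termination.

We keep two ideas from [1, 3, 6]: monotonicity reduces to the signs of inner products between steps, and those signs can be read from an expansion in a conjugate basis. What we change is the basis. The directions used in [6] are $A^4$-conjugate, so an expansion in them cannot pass from the exponent 4 to the exponent 3, and that case needs its own argument. The *errors* are $A^5$-conjugate. An expansion in them lowers the exponent by one, starting from the exponent 4, where the steps are simply orthogonal.

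The resulting proof for MINARES needs no recurrences, no Lanczos process, and no induction on the iteration index. It gives (1.2) with strict inequalities until termination. Sections 2 and 3 contain the argument, section 4 shows that CAR generates the iterates (1.1), and the proofs are collected in Appendix A. No cited result is used in them.

### 1.1. Notation

Throughout, $A$ is SPD, $b\neq0$, arithmetic is exact, and $x_k$ is given by (1.1), with $\mathcal K_0=\{0\}$. The error, residual and step at iteration $k$ are

$$
e_k=x^\star-x_k,\qquad r_k=Ae_k,\qquad d_k=x_{k+1}-x_k=e_k-e_{k+1}.
$$

We write $\|v\|$ for the Euclidean norm and $\|v\|_{A^m}^2=v^TA^mv$ for integer $m$. Brackets and the symbol $\perp$ always refer to the inner product

$$
\langle v,w\rangle=v^TA^4w.
$$

## 2. Errors and steps

### 2.1. Orthogonality

Because $A(b-Ax)=A^2(x^\star-x)$, problem (1.1) makes $x_k$ the orthogonal projection of $x^\star$ onto $\mathcal K_k$ for $\langle\cdot,\cdot\rangle$. Thus $e_k\perp\mathcal K_k$, and so $d_k=e_k-e_{k+1}\perp\mathcal K_k$. On the other hand, $d_k$ and $r_k=b-Ax_k$ belong to $\mathcal K_{k+1}$. For $i<j$ we have $\mathcal K_{i+1}\subseteq\mathcal K_j$, and therefore

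$$
\langle d_i,d_j\rangle=0,\qquad \langle r_i,e_j\rangle=e_i^TA^5e_j=0.\tag{2.1}
$$

Both expressions are symmetric in $i$ and $j$, so (2.1) holds for all $i\ne j$. We set

$$
\rho_k=\langle r_k,e_k\rangle=e_k^TA^5e_k,
$$

which is positive unless $e_k=0$.

### 2.2. Expansion in the residuals

By (2.1), the coefficients of a combination of residuals can be found by taking inner products with the errors.

**Lemma 2.1.** *There is a first index $\ell\le n$ such that $x_\ell=x^\star$. The steps $d_0,\dots,d_{\ell-1}$ are nonzero, and every $v\in\mathcal K_\ell$ satisfies*

$$
v=\sum_{i=0}^{\ell-1}\frac{\langle v,e_i\rangle}{\rho_i}\,r_i.\tag{2.2}
$$

See Appendix A for the proof.

## 3. Monotonicity

### 3.1. The cone of steps

Let $\mathcal C\subseteq\mathcal K_\ell$ be the set of linear combinations of $d_0,\dots,d_{\ell-1}$ with nonnegative coefficients. It contains the iterates and the errors, because

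$$
x_k=\sum_{j=0}^{k-1}d_j,\qquad e_k=\sum_{j=k}^{\ell-1}d_j\qquad(0\le k\le\ell).\tag{3.1}
$$

Since the steps are mutually orthogonal,

$$
\langle v,w\rangle\ge0\qquad\text{for all }v,w\in\mathcal C.\tag{3.2}
$$

Multiplying (2.2) by $A^{-1}$ turns each residual into an error, which lies in $\mathcal C$. This is the key observation.

**Lemma 3.1.** *We have $A^{-1}\mathcal C\subseteq\mathcal C$. Consequently, $v^TA^mw\ge0$ for all $v,w\in\mathcal C$ and all integers $m\le4$.*

See Appendix A for the proof.

Lemma 3.1 is a coordinate-free counterpart of the fact that an SPD tridiagonal matrix with nonpositive off-diagonal entries has a nonnegative inverse. Positivity of that kind underlies Frommer's analysis [2]. Here it is read directly from (2.2).

### 3.2. Norms of the iterates, errors and residuals

**Theorem 3.2.** *Let $A$ be SPD, let $b\ne0$, and let $x_k$ be the MINARES iterates (1.1). For every integer $m\le4$ and $0\le k<\ell$,*

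$$
\|x_{k+1}\|_{A^m}>\|x_k\|_{A^m},\qquad \|x^\star-x_{k+1}\|_{A^m}<\|x^\star-x_k\|_{A^m}.
$$

*In particular, until $x^\star$ is reached,*

- *$\|x_k\|$ is strictly increasing $(m=0)$;*
- *$\|x^\star-x_k\|$ is strictly decreasing $(m=0)$;*
- *$\|x^\star-x_k\|_A$ is strictly decreasing $(m=1)$;*
- *$\|r_k\|=\|x^\star-x_k\|_{A^2}$ is strictly decreasing $(m=2)$.*

See Appendix A for the proof.

The exponent 4 has no special role. If $x_k$ minimizes $\|x^\star-x\|_{A^\nu}$ over $\mathcal K_k$ for an integer $\nu\ge1$, the same proofs apply with 4 and 5 replaced by $\nu$ and $\nu+1$. The choices $\nu=1$ and $\nu=2$ recover the corresponding results for CG [3, 7] and MINRES [1].

## 4. CAR

The theorem in [6] is also stated for CAR, so we must check that this method generates the iterates (1.1). Algorithm 4.1 restates [6, Algorithm 6.3] with stopping tolerance zero. A positive tolerance only truncates the sequence.

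**Algorithm 4.1 (CAR).** Set $x_0=0$, $r_0=p_0=b$, $s_0=q_0=Ab$, $t_0=u_0=A^2b$ and $\rho_0=s_0^Tt_0$. For $k=0,1,\dots$, while $r_k\ne0$, compute in order

$$
\begin{aligned}
&\alpha_k=\rho_k/\|u_k\|^2,\\
&x_{k+1}=x_k+\alpha_kp_k,&&r_{k+1}=r_k-\alpha_kq_k,&&s_{k+1}=s_k-\alpha_ku_k,\\
&t_{k+1}=As_{k+1},&&\rho_{k+1}=s_{k+1}^Tt_{k+1},&&\beta_k=\rho_{k+1}/\rho_k,\\
&p_{k+1}=r_{k+1}+\beta_kp_k,&&q_{k+1}=s_{k+1}+\beta_kq_k,&&u_{k+1}=t_{k+1}+\beta_ku_k.
\end{aligned}
$$

These recurrences come from (2.2) with $v=d_k$. The formula obtained for $p_k$ is the analogue of the one given for CG by Hestenes and Stiefel [3, sect. 5].

**Theorem 4.1.** *Let $A$ be SPD and $b\ne0$. In exact arithmetic, Algorithm 4.1 does not break down, generates the iterates (1.1), and stops at $x_\ell=x^\star$. Hence Theorem 3.2 holds for CAR.*

See Appendix A for the proof.

The proof shows that $p_k$ is a positive multiple of $d_k$ for $k<\ell$, so $p_k\in\mathcal C$. The six inner product inequalities in [6, Theorem 6.3(f)–(k)] are therefore instances of Lemma 3.1.

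## 5. Summary

For an SPD system in exact arithmetic, with $x_0=0$, the steps of MINARES are $A^4$-conjugate and its errors are $A^5$-conjugate. Since each error is a sum of steps, these two facts make the cone of steps invariant under $A^{-1}$. The monotonicity theorem of [6] follows, with strict inequalities until termination and in every norm $\|\cdot\|_{A^m}$ with integer $m\le4$. The recurrences of CAR are a by-product of the argument.

## Appendix A. Proofs

**Proof of Lemma 2.1.** By (2.1), the nonzero errors are orthogonal for the inner product $v^TA^5w$, hence linearly independent. So one of $e_0,\dots,e_n$ vanishes. Let $e_\ell$ be the first that does.

The vectors $r_i=Ae_i$, $0\le i<\ell$, are independent and lie in $\mathcal K_\ell$, whose dimension is at most $\ell$. They therefore form a basis of $\mathcal K_\ell$. If $v=\sum_ic_ir_i$, then $\langle v,e_j\rangle=c_j\rho_j$ by (2.1), which proves (2.2).

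Finally, for $k<\ell$ we have $\langle r_k,d_k\rangle=\langle r_k,e_k-e_{k+1}\rangle=\rho_k>0$, so $d_k\ne0$. ∎

**Proof of Lemma 3.1.** Let $v\in\mathcal C$. By (2.2),

$$
A^{-1}v=\sum_{i=0}^{\ell-1}\frac{\langle v,e_i\rangle}{\rho_i}\,e_i.
$$

Each $e_i$ lies in $\mathcal C$ by (3.1), so each coefficient is nonnegative by (3.2). Hence $A^{-1}v\in\mathcal C$.

For $v,w\in\mathcal C$ and an integer $m\le4$, it follows that $A^{m-4}w\in\mathcal C$. Then (3.2) gives $v^TA^mw=\langle v,A^{m-4}w\rangle\ge0$. ∎

**Proof of Theorem 3.2.** We have $x_{k+1}=x_k+d_k$ and $e_k=e_{k+1}+d_k$, where $x_k$, $e_{k+1}$ and $d_k$ lie in $\mathcal C$ and $d_k\ne0$. By Lemma 3.1,

$$
\begin{aligned}
\|x_{k+1}\|_{A^m}^2-\|x_k\|_{A^m}^2&=2\,x_k^TA^md_k+\|d_k\|_{A^m}^2>0,\\
\|e_k\|_{A^m}^2-\|e_{k+1}\|_{A^m}^2&=2\,e_{k+1}^TA^md_k+\|d_k\|_{A^m}^2>0.
\end{aligned}
$$

∎

**Proof of Theorem 4.1.** Let $x_k$, $r_k$ and $\rho_k$ be the quantities of section 2. We define the remaining variables from them and verify every assignment in Algorithm 4.1.

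Let $k<\ell$. By (3.1) and (2.1), $\langle d_k,e_i\rangle$ equals $\langle d_k,d_k\rangle$ if $i\le k$ and zero otherwise. Thus (2.2) gives $d_k=\alpha_kp_k$, where

$$
\alpha_k:=\frac{\langle d_k,d_k\rangle}{\rho_k}>0,\qquad p_k:=\rho_k\sum_{i=0}^k\frac{r_i}{\rho_i}.
$$

Put $p_\ell:=0$ and $\beta_k:=\rho_{k+1}/\rho_k$. Then $p_0=b$, and for $k<\ell$,

$$
x_{k+1}=x_k+\alpha_kp_k,\qquad p_{k+1}=r_{k+1}+\beta_kp_k.\tag{A.1}
$$

For $k\le\ell$, define $s_k:=Ar_k$, $t_k:=A^2r_k$, $q_k:=Ap_k$ and $u_k:=A^2p_k$. These have the required initial values, and $t_k=As_k$. Multiplying the two relations (A.1) by $A$ and by $A^2$ gives the updates of $r_k$, $s_k$, $q_k$ and $u_k$. Also $\rho_k=r_k^TA^3r_k=s_k^Tt_k$. For $k<\ell$,

$$
\alpha_k\rho_k=\langle d_k,d_k\rangle=\alpha_k^2\|u_k\|^2>0,
$$

so $u_k\ne0$ and $\alpha_k=\rho_k/\|u_k\|^2$.

All assignments hold with nonzero denominators, and they determine the variables uniquely. The algorithm therefore generates these sequences, and it stops at the first zero residual, $r_\ell$. ∎
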